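# Optimally Smooth Approximation of Information Retrieval Measures without Score Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient methods for learning to rank replace an information retrieval (IR) measure by a smooth surrogate. The accuracy theorems of Qin, Liu and Li for such surrogates require separated scores, and they leave open how much smoothness must be given up for accuracy. We remove the separation assumption and determine the optimal trade-off. At every score vector, our surrogate lies between two values that the measure takes within distance $\gamma$. For average precision (AP) and normalized discounted cumulative gain (NDCG), its $k$-th derivative is $O(\Delta\gamma^{-k}\ln^{k-1}(n/\mu))$. Here $n$ is the list length, $\mu$ is the size of the smaller relevance class, and $\Delta$ is the range of the measure. We prove a matching lower bound for all surrogates, for every order $k$ and every labelling. The result extends to graded NDCG and to truncated measures. We also show that sigmoid approximation of positions loses a factor $\ln n$ in the worst case, whichever sigmoid is used.

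## 1 Introduction

This paper studies how well IR measures can be approximated by smooth functions of the document scores. In the framework of Qin, Liu and Li [12], the position of a document is replaced by a sum of logistic functions with slope $\alpha$. Their central theorem bounds the position error by

$$\frac{n-1}{e^{\alpha\delta}+1}, \tag{1}$$

where $\delta$ is the distance from the score of the document to the nearest other score. Their error bounds for AP and NDCG follow from it [12, Theorems 3, 5 and 6]. Three problems remain.

First, the bound says nothing useful when scores are tied or nearly tied. Training passes through such scores whenever it changes a ranking.

Second, the bound deteriorates as the list grows, even if the fraction of relevant documents stays fixed.

Third, accuracy is obtained by making the sigmoid steep. One can even get zero error on separated scores, by using a sigmoid that is constant outside a short interval. What matters is the cost in smoothness, and the least possible cost has not been determined.

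We address the three problems as follows.

- We construct an infinitely differentiable surrogate $\widehat M$ whose guarantee holds at every score vector and has no additive error. In particular, it equals the measure when differently labelled documents have scores more than $2\gamma$ apart.

- We prove that it is as smooth as possible (Theorem 4). With $R$ relevant and $N$ irrelevant documents, the smallest achievable size of the $k$-th derivative for AP and NDCG is
$$\Theta\!\left(\frac{\Delta}{\gamma^k}\,\ln^{k-1}\frac{n}{\min(R,N)}\right), \tag{2}$$
with constants depending only on $k$. One surrogate attains this for all $k$ at once. Its gradient bound does not depend on $n$. At a fixed fraction of relevant documents, none of its derivative bounds does.

- We establish two limits of the framework of [12]. With any sigmoid, it can require derivatives of order $\gamma^{-k}\ln^k n$ (Theorem 5). Moreover, no method achieves polylogarithmic smoothness for all position-based measures (Theorem 6).

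Section 2 reviews earlier work, and Section 3 defines accuracy and smoothness. Section 4 builds the surrogate, Section 5 states the results, and Section 6 concludes. The proofs are in the Appendix.

## 2 Related Work

### 2.1 IR Measures

A query has $n$ documents with labels $r(x)\in\{0,\dots,G\}$. Labels are binary ($G=1$) unless stated otherwise, with $R\ge1$ relevant and $N\ge1$ irrelevant documents. Let $p_1<\dots<p_R$ be the positions of the relevant documents, and let $d(p)=1/\log_2(1+p)$. Then

$$\mathrm{AP}=\frac1R\sum_i\frac{i}{p_i},\qquad \mathrm{Pre@}K=\frac1K\sum_i\mathbf 1\{p_i\le K\},\qquad \mathrm{NDCG@}K=\frac1Z\sum_i d(p_i)\mathbf 1\{p_i\le K\},$$

where $Z$ normalizes the ideal list to 1. NDCG means NDCG@$n$, and the reciprocal rank is $\mathrm{RR}=1/p_1$. Graded NDCG is $Z^{-1}\sum_x(2^{r(x)}-1)d(\pi(x))$, where $\pi(x)$ is the position of $x$.

### 2.2 Smooth Approximation of IR Measures

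One group of methods smooths positions or position indicators. It includes ApproxAP and ApproxNDCG [12], Smooth-AP [4], SmoothRank [5] and SmoothI [16]. The error bounds for SmoothI decay exponentially in an inverse temperature. They require distinct scores, and the exponent contains a factor $2^{-(K-1)}$. General soft sorting operators [3, 11] can also be inserted into a measure.

Another group adds noise to the scores, as in SoftRank [14]. StochasticRank [17] uses a label-dependent shift of the noise to handle ties, and proves consistency in the limit.

To our knowledge, no earlier work determines the optimal smoothness of a surrogate for AP or NDCG.

### 2.3 Smooth Maxima and Quantiles

Bentkus [2] studied smooth approximation of the supremum norm on $\mathbb R^n$, where the optimal $k$-th derivative grows like $\ln^{k-1}n$. The power of the logarithm in Eq. (2) goes back to that work, although our proofs do not use it. Epasto et al. [6] study related trade-offs for soft-max functions.

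We use two further known ideas. Sorting by inverting a sum of sigmoids appears in LapSum [13]. Bao, Bucht and Schnelli [1] use it to smooth order statistics, and they analyze its derivatives. Decomposing AP and NDCG by the interleaving of the two classes is familiar from structured SVMs [18, 10].

Our main new ingredient is the averaged estimate in Theorem 1(c). It allows the slope of the sigmoid to depend on $n/\mu$ instead of $n$ without introducing any additive error.

## 3 Accuracy and Smoothness

For scores $s\in\mathbb R^n$, let $\Pi_\gamma(s)$ be the set of lists obtained by sorting some tie-free $s'$ with $\|s'-s\|_\infty\le\gamma$. We call $F:\mathbb R^n\to\mathbb R$ a **$(\gamma,\varepsilon)$-approximation** of a measure $M$ if

$$\min_{\pi\in\Pi_\gamma(s)}M(\pi)-\varepsilon\;\le\;F(s)\;\le\;\max_{\pi\in\Pi_\gamma(s)}M(\pi)+\varepsilon\qquad\text{for all }s. \tag{3}$$

The function $F$ may depend on the labels.

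If $s_x-s_y>2\gamma$, then $x$ precedes $y$ throughout $\Pi_\gamma(s)$. Hence Eq. (3) gives $|F-M|\le\varepsilon$ whenever differently labelled documents are more than $2\gamma$ apart. It therefore contains a guarantee of the kind proved in [12], and it also constrains $F$ at all other scores.

For $F\in C^k$, we measure smoothness by

$$\Lambda_k(F;s)=\sup_{\|e\|_\infty\le1}\left|\frac{d^k}{d\theta^k}F(s+\theta e)\Big|_{\theta=0}\right|,\qquad \Lambda_k(F)=\sup_s\Lambda_k(F;s).$$

For a linear ranking function with features in the unit ball, $\Lambda_k(F)$ bounds the $k$-th derivative along every unit direction in parameter space. Thus $\Lambda_2$ controls the step size of gradient methods. The generalization bounds of [15] also use the supremum norm on scores.

Throughout, $c_k$ and $C_k$ denote positive constants that depend only on $k$ and may change between occurrences. The constants $c$ and $C$ are absolute.

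## 4 General Framework

The construction has four steps. We express the measure through comparisons of sorted scores, smooth the sorted scores, smooth the comparisons, and optimize the result.

### 4.1 Measure Reformulation

Call a measure **additive** if $M=\sum_{i=1}^R\varphi_i(p_i)$ with every $\varphi_i$ nonincreasing. All binary measures in Section 2.1 are additive.

Let $I_{ij}$ indicate that the $i$-th relevant document in the list precedes the $j$-th irrelevant one. Then $I_{ij}=1$ exactly when $j>p_i-i$. Telescoping gives

$$M=M_0+\sum_{i=1}^R\sum_{j=1}^N w_{ij}I_{ij},\qquad w_{ij}=\varphi_i(i+j-1)-\varphi_i(i+j)\ge0, \tag{4}$$

where $M_0=\min M$. The range of $M$ is $\Delta=\max M-\min M=\sum_{i,j}w_{ij}$.

Let $a_1\ge\dots\ge a_R$ and $b_1\ge\dots\ge b_N$ be the sorted scores of the two classes. For tie-free scores, $I_{ij}=\mathbf 1\{a_i>b_j\}$.

The cells $(i,j)$ with $i+j-1=t$ form **diagonal** $t$, which has $n_t=\min(t,n-t,R,N)$ cells. Its weight and effective width are

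$$W_t=\sum_{i+j-1=t}w_{ij},\qquad \rho_t=\frac{W_t}{\max_{i+j-1=t}w_{ij}}\in[1,n/2].$$

Diagonals of weight zero are omitted.

For graded NDCG, use $2^r-1=\sum_{l=1}^G2^{l-1}\mathbf 1\{r\ge l\}$. This writes the measure as a sum of $G$ **layers**. Layer $l$ is a multiple of binary NDCG for the labels $\mathbf 1\{r(x)\ge l\}$. We smooth each nonconstant layer separately.

### 4.2 Sorted Score Approximation

Set $h=\gamma/(2G)$, and let $\ell(y)=1/(1+e^{-y})$. For $\lambda\ge1$ define

$$\sigma_\lambda(z)=\ell\big(\lambda\tan(\pi z/2)\big)\quad\text{for }|z|<1,$$

with $\sigma_\lambda(z)=0$ for $z\le-1$ and $\sigma_\lambda(z)=1$ for $z\ge1$.

For $v\in\mathbb R^p$ and non-integer $u\in(0,p)$, let $\tau_\lambda(u;v)$ be the solution $\tau$ of

$$\sum_{x=1}^p\sigma_\lambda\!\left(\frac{v_x-\tau}{h}\right)=u. \tag{5}$$

Whereas [12] approximates the position of a given score, Eq. (5) approximates the score at a given position.

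### 4.3 Comparison Function Approximation

Put $\lambda_t=\lceil\ln(n/\rho_t)\rceil$. For an offset $\xi\in(0,1)$ and $t=i+j-1$, define

$$\hat I_{ij}=\sigma_1\!\left(\frac{\tau_{\lambda_t}(i-\xi;s_+)-\tau_{\lambda_t}(j-\xi;s_-)}{h}\right),$$

where $s_+$ and $s_-$ are the score vectors of the relevant and irrelevant documents. The surrogate is

$$\widehat M_\xi=M_0+\sum_{i,j}w_{ij}\hat I_{ij},\qquad \widehat M=\int_0^1\widehat M_\xi\,d\xi. \tag{6}$$

### 4.4 Surrogate Function Optimization

Stochastic gradient ascent does not need the integral. For each query, one draws $\xi$ uniformly and uses $\nabla\widehat M_\xi$, an unbiased estimate of $\nabla\widehat M$. For each layer, this requires solving at most $n\lceil\ln n\rceil$ monotone scalar equations of the form (5). Appendix B gives the gradient.

## 5 Theoretical Analysis

### 5.1 Sorted Score Approximation

The first theorem takes the place of Eq. (1). It assumes nothing about the scores.

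**Theorem 1.** *Let $\lambda\ge1$ and $k\ge2$. Eq. (5) has a unique solution, which is $C^\infty$ in $(u,v)$. There is a function $A(u;v)\ge1$ such that the following hold for all $v\in\mathbb R^p$.*

*(a) For $\xi\in(0,1)$, $\tau_\lambda(i-\xi;v)$ differs from the $i$-th largest entry of $v$ by less than $h$.*

*(b) $\Lambda_j(\tau_\lambda(u;\cdot);v)\le C_k\,(A(u;v)/h)^{j-1}$ for $1\le j\le k$.*

*(c) For all $\beta_1,\dots,\beta_p\ge0$,*
$$\sum_i\beta_i\int_0^1A(i-\xi;v)^{k-1}d\xi\le C_k\lambda^{k-1}\Big(\sum_i\beta_i+pe^{-\lambda}\max_i\beta_i\Big).$$

*(d) $A(i-\xi;v)^{k-1}$ is bounded by an integrable function of $\xi$ that does not depend on $v$. Also, $A(i-\frac12;v)^{k-1}\le C_k\lambda^{k-1}(1+pe^{-\lambda})$.*

Part (c) shows that a slope of about $\ln(p/\rho)$ suffices when the weight is spread over $\rho$ positions.

### 5.2 Measure Approximation

We first give upper and lower bounds for all additive measures.

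**Theorem 2.** *For every additive measure, $\widehat M$ is a $C^\infty$ $(\gamma,0)$-approximation. For every $k\ge1$,*

$$\Lambda_k(\widehat M)\le\frac{C_k}{\gamma^k}\sum_tW_t\ln^{k-1}\frac n{\rho_t}\le\frac{C_k\Delta}{\gamma^k}\ln^{k-1}n. \tag{7}$$

*If all $\lambda_t$ are replaced by $\lceil\ln n\rceil$, then $\widehat M_{1/2}$ is also a $(\gamma,0)$-approximation satisfying the last bound. For graded NDCG, the sum of the layer surrogates is a $(\gamma,0)$-approximation, and its $\Lambda_k$ is at most $G^k$ times the sum of the layer bounds.*

**Theorem 3.** *Let $M$ be additive. Choose one of the two classes, of size $p$, and a set $J$ of $B$ consecutive ranks within it. Let $w(J)$ be the total weight of the cells whose index in that class lies in $J$. Every $C^k$ $(\gamma,\varepsilon)$-approximation $F$ with $\varepsilon\le w(J)/4$ satisfies*

$$\Lambda_k(F)\ge\frac{c_k\,w(J)}{\gamma^k}\ln^{k-1}\frac{2p}B.$$

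The two bounds meet for the standard measures. Define $\mu$ by Table 1, and put $L=\ln(n/\mu)$.

Table 1: The parameter $\mu$

| Measure | $\mu$ |
|---|---|
| AP, NDCG | $\min(R,N)$ |
| Pre@$K$, NDCG@$K$, with $K\le n/2$ | $\min(R,N,K)$ |
| RR | $1$ |

**Theorem 4 (main theorem).** *There is an absolute constant $\varepsilon_0>0$ such that the following hold for each measure in Table 1, all $R,N\ge1$, all $\gamma>0$ and all $k\ge1$.*

*(a) The $(\gamma,0)$-approximation $\widehat M$ satisfies $\Lambda_k(\widehat M)\le C_k\Delta L^{k-1}/\gamma^k$.*

*(b) Every $C^k$ $(\gamma,\varepsilon_0\Delta)$-approximation $F$ satisfies $\Lambda_k(F)\ge c_k\Delta L^{k-1}/\gamma^k$.*

*For graded NDCG, let $\Delta_l$ and $L_l$ be the corresponding quantities of the nonconstant layers. Up to factors depending only on $k$ and $G$, the infimum of $\Lambda_k$ over $(\gamma,0)$-approximations is $\gamma^{-k}\sum_l\Delta_lL_l^{k-1}$, and $\widehat M$ attains this order.*

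By part (b), allowing a small constant fraction of the range as additive error does not improve the order of smoothness.

### 5.3 Limits of Position Approximation

The position approximation of [12] is $\hat\pi(x)=1+\sum_{y\ne x}\sigma(s_y-s_x)$. If $x$ is the only relevant document, the resulting surrogates are $1/\hat\pi(x)$ for AP and $d(\hat\pi(x))$ for NDCG.

**Theorem 5.** *Let $R=1$. Let $\sigma:\mathbb R\to[0,1]$ be any nondecreasing $C^k$ function with $\sigma(-\infty)=0$, possibly depending on $n$ and $\gamma$. If either of these surrogates $F$ is a $(\gamma,1/10)$-approximation of its measure, then $\Lambda_k(F)\ge c_k\gamma^{-k}\ln^kn$.*

In this case Theorem 4 gains a factor $\ln n$ at every order over every choice of sigmoid.

The framework of [12] is intended for all position-based measures. The next theorem shows that Theorem 2 cannot be extended that far.

**Theorem 6.** *For every sufficiently large power of two $n$, there is a $\{0,1\}$-valued measure with $R=N=n/2$ that never decreases when a relevant document moves up, and for which every $C^3$ $(\gamma,1/4)$-approximation satisfies $\Lambda_3(F)\ge c\gamma^{-3}\sqrt{n/\ln n}$.*

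### 5.4 Consequence for Learning

Let $M_m(f)$ be the mean measure of a ranking function $f\in\mathscr F$ on $m$ training queries, and let $M(f)$ be its expected measure. Break ties by placing lower labels first.

The excess risk bound in [12, Theorem 7] contains the term $2\sup_f|M_m(f)-\widehat M_m(f)|$. Suppose that $\mathscr F$ is closed under positive scaling, as linear functions are. For any continuous surrogate, this term is at least the range of $M_m$ over $\mathscr F$, as one sees by scaling $f$ towards zero. A label-dependent shift, as used for the ramp loss [9] and in [17], removes the term.

**Corollary 7.** *Let $M$ be additive or graded NDCG, let $\mathscr F$ be closed under positive scaling, and fix any $\gamma>0$. The training mean of $\widehat M(s-3\gamma r)$ attains its maximum on $\mathscr F$, and every maximizer $\hat f$ also maximizes $M_m$. Consequently,*

$$\sup_{f\in\mathscr F}M(f)-M(\hat f)\le2\sup_{f\in\mathscr F}|M(f)-M_m(f)|.$$

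The shift leaves every $\Lambda_k$ unchanged.

## 6 Conclusions and Future Work

We have determined, up to constants, how smooth an accurate surrogate of AP or NDCG can be. The answer holds for every labelling and every order of derivative, and it needs no gap between scores. Several questions remain.

- The constants are not optimized, and the best dependence on the number of grades is open.
- The bounds of Theorems 2 and 3 need not coincide for every additive measure.
- The surrogate is nonconvex and costs more to evaluate than ApproxNDCG. We have not tested it experimentally.

## A Accuracy and Smoothness Analysis

### A.1 Proof of Theorem 1

By rescaling, assume $h=1$. Write $\sigma=\sigma_\lambda$.

*The sigmoid.* For $|z|<1$, put $y=\lambda\tan(\pi z/2)$ and $Q=\lambda+y^2/\lambda$. Then $\sigma'=\frac\pi2\ell'(y)Q$.

The derivative $y^{(j)}$ is $\lambda$ times a polynomial of degree $j+1$ in $\tan(\pi z/2)$. Since $\lambda\ge1$ and $j+1\le2j$, we have $|y^{(j)}|\le C_jQ^j$. The identity $\ell'=\ell(1-\ell)$ gives $|\ell^{(j)}|\le C_j\ell'$. Faà di Bruno's formula now yields

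$$|\sigma^{(j)}|\le C_j\,\sigma'Q^{j-1}. \tag{8}$$

As $\ell'(y)\le e^{-|y|}$, all these derivatives tend to zero at $z=\pm1$. Hence $\sigma\in C^\infty(\mathbb R)$.

*Part (a).* The function $P(t)=\sum_x\sigma(v_x-t)$ is nonincreasing and runs from $p$ to $0$. If $P(t)$ is not an integer, some term lies in $(0,1)$, so $P'(t)<0$. This gives existence and uniqueness, and the implicit function theorem gives smoothness. If $v_{(i)}$ is the $i$-th largest entry, then

$$P(v_{(i)}+1)\le i-1<i-\xi<i\le P(v_{(i)}-1),$$

which proves (a).

*Part (b).* Let $z_x=v_x-\tau$, with corresponding values $y_x$ and $Q_x$. Sums involving these values run over the $x$ with $|z_x|<1$. Define

$$\omega_x=\frac{\sigma'(z_x)}{\sum_{x'}\sigma'(z_{x'})},\qquad A=\Big(\sum_x\omega_xQ_x^{k-1}\Big)^{1/(k-1)}\ge1. \tag{9}$$

Differentiate $\sum_x\sigma(z_x)=u$ along a direction $e$ with $\|e\|_\infty\le1$. The first derivative gives $\tau'=\sum_x\omega_xe_x$, so $|\tau'|\le1$ and $|z_x'|\le2$. For $2\le j\le k$ we have $z_x^{(j)}=-\tau^{(j)}$, and therefore

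$$\tau^{(j)}\sum_x\sigma'(z_x)=\sum_x\sum_{\mathcal P}\sigma^{(|\mathcal P|)}(z_x)\prod_{S\in\mathcal P}z_x^{(|S|)}.$$

Here $\mathcal P$ runs over the partitions of $\{1,\dots,j\}$ with at least two blocks.

For a partition with $b$ blocks, induction bounds the absolute value of the product by $C_kA^{j-b}$. By Eq. (8) and Hölder's inequality,

$$\frac{\sum_x|\sigma^{(b)}(z_x)|}{\sum_x\sigma'(z_x)}\le C_k\sum_x\omega_xQ_x^{b-1}\le C_kA^{b-1}.$$

Thus $|\tau^{(j)}|\le C_kA^{j-1}$.

*Part (c).* If $|y_x|\le\lambda$, then $Q_x\le2\lambda$. Hence

$$A^{k-1}\le(2\lambda)^{k-1}+E(u),\qquad E(u)=\sum_x\omega_xQ_x^{k-1}\mathbf 1\{|y_x|>\lambda\}. \tag{10}$$

Integrate $E$ using the substitution $u=P(t)$. The Jacobian $-P'(t)$ cancels the denominator of $\omega_x$. Then change variables from $t$ to $y_x$ in the term for $x$. This gives

$$\int_0^pE(u)\,du\le p\int_{|y|>\lambda}\ell'(y)\Big(\lambda+\frac{y^2}\lambda\Big)^{k-1}dy\le2pe^{-\lambda}\lambda^{k-1}\int_0^\infty e^{-w}\big(1+(1+w)^2\big)^{k-1}dw,$$

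where $|y|=\lambda+w$ and we used $\lambda\ge1$. The last integral is a constant $C_k$. The intervals $(i-1,i)$ are disjoint, so Eq. (10) implies (c).

*Part (d).* Put $\eta=\min(\xi,1-\xi)$. Rounding each term of Eq. (5) to 0 or 1 produces an integer. Hence $\sum_x\min(\sigma(z_x),1-\sigma(z_x))\ge\eta$. Since $\sigma'\ge\lambda\sigma(1-\sigma)$, it follows that

$$\sum_x\sigma'(z_x)\ge\lambda\eta/2.$$

The function $\sigma'Q^{2k-2}$ is bounded. By the Cauchy–Schwarz inequality,

$$A^{k-1}\le\Big(\sum_x\omega_xQ_x^{2k-2}\Big)^{1/2}\le C(k,\lambda,p)\,\eta^{-1/2},$$

which is integrable in $\xi$.

Finally, $\sigma'Q^{k-1}\le C_ke^{-\lambda}\lambda^k$ when $|y|>\lambda$. For $\eta=1/2$ this gives $E\le C_kpe^{-\lambda}\lambda^{k-1}$, and Eq. (10) completes the proof. □

### A.2 Proof of Theorem 2

*Accuracy.* We treat binary and graded labels together. Let

$$s'_x=s_x-\tfrac72h\,(r(x)-G/2)+\zeta_x,$$

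where the $\zeta_x\in[-h/4,h/4]$ are chosen to remove ties. Then $\|s'-s\|_\infty\le2hG=\gamma$, so the list $\pi'$ that sorts $s'$ belongs to $\Pi_\gamma(s)$.

In any layer, the displacement of each relevant document is at least $3h$ below that of each irrelevant document. Thus $a_i'-b_j'\le a_i-b_j-3h$. If $I_{ij}(\pi')=1$, then $a_i-b_j>3h$, and Theorem 1(a) gives $\hat I_{ij}=1$. The weights are nonnegative, so $M(\pi')\le\widehat M_\xi(s)$ for every $\xi$.

Reversing the displacement gives a list $\pi''\in\Pi_\gamma(s)$ for which $I_{ij}(\pi'')=0$ implies $\hat I_{ij}=0$. Hence $\widehat M_\xi(s)\le M(\pi'')$. Both inequalities are preserved by integration over $\xi$.

*Smoothness.* Consider one layer. For $k=1$, the bound $|\tau'|\le1$ gives $\Lambda_1(\hat I_{ij})\le C/h$, which suffices.

For $k\ge2$, let $A_+$ and $A_-$ be the values of $A$ for the two sorted scores in $\hat I_{ij}$. Apply Faà di Bruno's formula and Theorem 1(b). A partition with $b\ge1$ blocks contributes at most $C_kh^{-k}\max(A_+,A_-)^{k-b}$. Therefore

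$$\Lambda_k(\hat I_{ij};s)\le C_kh^{-k}\big(A_+^{k-1}+A_-^{k-1}\big). \tag{11}$$

By Theorem 1(d), we may differentiate under the integral in Eq. (6) to every order.

On diagonal $t$, each $i$ and each $j$ occurs at most once, and the largest weight is $W_t/\rho_t$. By Theorem 1(c), the diagonal contributes at most

$$C_kh^{-k}\lambda_t^{k-1}\big(W_t+ne^{-\lambda_t}W_t/\rho_t\big)\le2C_kh^{-k}\lambda_t^{k-1}W_t$$

to $\Lambda_k(\widehat M;s)$. Since $n/\rho_t\ge2$, we have $\lambda_t\le3\ln(n/\rho_t)$. Summing over $t$ and substituting $h=\gamma/(2G)$ proves Eq. (7) and its graded version.

The claim for $\widehat M_{1/2}$ follows from Eq. (11) and the second statement of Theorem 1(d). □

### A.3 Proof of Theorem 3

We use the Landau–Kolmogorov inequality [7]. If $f\in C^k(\mathbb R)$ and both $f$ and $f^{(k)}$ are bounded, then

$$\|f'\|_\infty^k\le C_k\|f\|_\infty^{k-1}\|f^{(k)}\|_\infty. \tag{12}$$

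**Lemma 8.** *Let $M$ be additive or graded NDCG, with range $\Delta$. Every $C^k$ $(\gamma,\Delta/4)$-approximation satisfies $\Lambda_k(F)\ge c_k\Delta(G\gamma)^{-k}$.*

*Proof.* Let $f(\theta)=F(\theta r)-(\max M+\min M)/2$, so that $|f|\le\Delta$. At $\theta=3\gamma$, every list in $\Pi_\gamma(\theta r)$ maximizes $M$. At $\theta=-3\gamma$, every such list minimizes $M$. Hence $f(3\gamma)-f(-3\gamma)\ge\Delta/2$, and $\|f'\|_\infty\ge\Delta/(12\gamma)$. Apply Eq. (12) with $\|f^{(k)}\|_\infty\le G^k\Lambda_k(F)$. □

The next lemma combines Lindeberg's replacement method [8] with classical moment matching at Chebyshev nodes.

**Lemma 9.** *Let $k\ge2$, $\nu\ge1$ and $q=k^\nu$. There are vectors $X^+,X^-\in\mathbb R^q$, with largest entries $1$ and $-1$ respectively, such that every $H\in C^k(\mathbb R^q)$ satisfies*

$$|\mathbb E\,H(\varpi X^+)-\mathbb E\,H(\varpi X^-)|\le C_k\nu^{1-k}\Lambda_k(H).$$

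*Here $\varpi$ is a uniformly random permutation of the coordinates.*

*Proof.* Averaging over permutations does not increase $\Lambda_k$, so assume that $H$ is symmetric. For $0\le a<k$, put

$$U_a=\cos\frac{2a\pi}k,\qquad V_a=\cos\frac{(2a+1)\pi}k.$$

These are the roots, with multiplicity, of $T_k-1$ and $T_k+1$, where $T_k$ is the Chebyshev polynomial. Their elementary symmetric functions of degree less than $k$ agree. So every symmetric polynomial of degree less than $k$ takes the same value at $U$ and $V$.

Index the coordinates by $\iota\in\{0,\dots,k-1\}^\nu$. Let $\beta=2/(\nu(1-\cos(\pi/k)))$. For $u^1,\dots,u^\nu\in\mathbb R^k$, define

$$X(u^1,\dots,u^\nu)_\iota=1-\beta\nu+\beta\sum_{j=1}^\nu u^j_{\iota_j}.$$

The vectors $X^+=X(U,\dots,U)$ and $X^-=X(V,\dots,V)$ have the required largest entries.

Fix all arguments except $u^j$. Permuting the entries of $u^j$ permutes the coordinates of $X$. Thus $H(X)$ is a symmetric function of $u^j$, and so is its Taylor polynomial of degree $k-1$ at zero. This polynomial agrees at $U$ and $V$. At each of the two points, the remainder is at most $\beta^k\Lambda_k(H)/k!$.

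Replacing $U$ by $V$ in one argument at a time therefore changes $H$ by at most $2\nu\beta^k\Lambda_k(H)/k!$ in total. □

*Proof of Theorem 3.* The function $-M$ has the form (4) with the classes exchanged, and the argument uses only that form. So assume that $J=\{j_0+1,\dots,j_0+B\}$ consists of irrelevant ranks. Put

$$q_0=\lfloor\max(N-j_0,\,j_0+B)/B\rfloor\ge N/(4B).$$

If $k=1$ or $q_0<k$, Lemma 8 proves the theorem. Otherwise let $\nu=\lfloor\log_kq_0\rfloor$ and $q=k^\nu$. Then $\nu\ge c_k\ln(2N/B)$.

For $X\in\mathbb R^q$ we define a score vector $s(X)$. All relevant documents have score 0. There are two cases.

- Suppose $N-j_0\ge j_0+B$. Give $j_0$ irrelevant documents score $3\gamma$. Give $q$ further blocks of $B$ irrelevant documents the scores $3\gamma X_1,\dots,3\gamma X_q$, and give the rest score $-3\gamma$. If $\max X=-1$, then $I_{ij}=\mathbf 1\{j>j_0\}$ throughout $\Pi_\gamma(s(X))$. If $\max X=1$, then $I_{ij}=0$ for all $j\le j_0+B$. So $M$ is lower by at least $w(J)$.

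- Suppose $N-j_0<j_0+B$. Give $N-j_0-B$ irrelevant documents score $-3\gamma$. Give $q$ further blocks the scores $-3\gamma X_1,\dots,-3\gamma X_q$, and give the rest score $3\gamma$. If $\max X=-1$, then $I_{ij}=\mathbf 1\{j>j_0+B\}$. If $\max X=1$, then $I_{ij}=1$ for all $j>j_0$. So $M$ is higher by at least $w(J)$.

In either case, apply Lemma 9 to $H(X)=F(s(X))$. We obtain

$$w(J)/2\le w(J)-2\varepsilon\le C_k\nu^{1-k}(3\gamma)^k\Lambda_k(F).\qquad\square$$

### A.4 Proof of Theorem 4

For RR, Theorem 2 gives (a). Since $w_{11}=1/2\ge\Delta/2$, Theorem 3 with $J=\{1\}$ in the larger class gives (b). We turn to the other measures.

*The weights.* Put $T=n$ for AP and NDCG, and $T=K$ for the truncated measures. In the truncated case, diagonal $K$ has $\mu$ cells of equal weight, and all later diagonals have weight zero.

For $t=i+j-1<T$, the weight $w_{ij}$ equals $i/(Rt(t+1))$ for AP, $(d(t)-d(t+1))/Z$ for NDCG and NDCG@$K$, and zero for Pre@$K$. On diagonal $t$, the index $i$ runs over consecutive positive integers ending at $\min(R,t)$. Their mean is at least half their maximum. It follows that $\rho_t\ge n_t/2$, and hence $\ln(n/\rho_t)\le2\ln(n/n_t)$.

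It also follows that, up to absolute constants,

$$W_t\asymp\chi\,n_t\,g(t)\quad(t<T),\qquad g(t)=\begin{cases}\min(R,t)/t^2&\text{for AP},\\ 1/(t\ln^2(1+t))&\text{otherwise}.\end{cases}$$

Here $\chi\ge0$ does not depend on $t$, and $\chi=0$ for Pre@$K$.

Both $g(t)$ and $tg(t)$ are nonincreasing. Moreover,

$$tg(t)\le C\mu g(\mu)\sqrt{\mu/t}\qquad\text{for }t\le\mu. \tag{13}$$

For AP this holds because $tg(t)=1$ on that range. Otherwise it follows from $\ln(1+\mu)\le\ln(1+t)+\ln(\mu/t)$.

*Part (a).* We bound $\sum_tW_t\ln^{k-1}(n/n_t)$. Diagonals with $n_t\ge\mu$ contribute at most $\Delta L^{k-1}$.

The other diagonals exist only if $\mu\ge2$. They have index $t$ or $n-t$ with $t<\mu$, and $g(n-t)\le g(t)$. By Eq. (13), they contribute at most

$$C\chi\mu g(\mu)\sum_{t<\mu}\sqrt{\mu/t}\,\big(L+\ln(\mu/t)\big)^{k-1}\le C_k\chi\mu^2g(\mu)L^{k-1}.$$

Here we compared the sum with $\mu\int_0^1z^{-1/2}(L+\ln(1/z))^{k-1}dz$ and used $L\ge\ln2$. Finally, $\Delta\ge\sum_{t<\mu}W_t\ge c\chi\mu^2g(\mu)$. Theorem 2 now gives (a).

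*Part (b).* If $n/\mu<16$, apply Theorem 3 with $J$ equal to a whole class.

Otherwise let $B=\lceil\sqrt{n\mu}\,\rceil$. Then $\mu\le B\le n/2$ and $\ln(n/B)\ge L/4$. We claim that

$$\sum_{B<t<T}W_t\le C\sum_{t\le B}W_t. \tag{14}$$

If the left sum is nonempty, then $T>\mu$, so $\mu=\min(R,N)$. Thus $n_t\le\mu$, with equality for $\mu\le t\le B$. Since $tg(t)$ is nonincreasing,

$$\sum_{B<t<n}g(t)\le Bg(B)\ln\frac nB\le Bg(B)\ln\frac B\mu\le\sum_{\mu\le t\le B}g(t).$$

This proves Eq. (14).

Consequently, weight at least $c\Delta$ lies either on the diagonals $t\le B$ or, for a truncated measure, on diagonal $K$. Consider the larger class, whose size is at least $n/2$. In the first case take $J=\{1,\dots,B\}$. In the second case take the $\mu$ consecutive ranks that occur on diagonal $K$. Then $w(J)\ge c\Delta$ and $|J|\le B$, so Theorem 3 gives (b) for a suitable absolute $\varepsilon_0$.

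*Graded NDCG.* The upper bound follows from Theorem 2 and the calculation for (a), applied to each layer. There are at most $G$ layers, so it suffices to prove the lower bound for each layer $l$ separately.

The total range is $\sum_l\Delta_l$. Lemma 8 therefore handles $k=1$, and also the case in which $L_l$ is bounded in terms of $k$ and $G$.

Otherwise define $B$ as above for layer $l$. Some label $a$ is carried by at least $n/(2G)$ documents of the larger class of this layer. Let $q=k^\nu$ be the largest power of $k$ not exceeding $n/(2GB)$. Then $\nu\ge c_{k,G}L_l$. For $X\in\mathbb R^q$, assign scores as follows.

- Documents in the smaller class get $3\gamma r(x)$.
- Among the documents with label $a$, $q$ blocks of size $B$ get $3\gamma(G+1)X_1,\dots,3\gamma(G+1)X_q$, and the rest get $-3\gamma$.
- All remaining documents get $3\gamma r(x)-\Gamma$. Here $\Gamma$ is so large that these scores are at least $3\gamma$ below all others whenever $X$ is a permutation of $X^+$ or $X^-$.

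For a permutation of $X^-$, all lists in $\Pi_\gamma$ have the same label sequence, with the smaller class first. For a permutation of $X^+$, each possible label sequence arises from that one by moving documents with label $a$ ahead of documents of the smaller class. At least $B$ of them pass the entire smaller class.

The label $a$ is either above all labels of the smaller class or below all of them. So these moves change all layers weakly in the same direction. Layer $l$ changes by at least $w(\{1,\dots,B\})\ge c\Delta_l$. Lemma 9 gives

$$c\Delta_l\le C_k\nu^{1-k}\big(3\gamma(G+1)\big)^k\Lambda_k(F),$$

as required. □

### A.5 Proof of Theorem 5

Give the relevant document score 0. Then $F=\phi(\sum_y\sigma(s_y))$, where the sum is over the irrelevant documents and $\phi(v)$ is $1/(1+v)$ or $1/\log_2(2+v)$. Both choices are decreasing and satisfy

$$\phi(\tfrac14)<0.9,\qquad\phi(\tfrac12)>\phi(1)+0.1,\qquad\phi(\tfrac14)-\phi(\tfrac12)>0.09.$$

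If all irrelevant scores equal $-3\gamma$, the measure is 1. Hence $\sigma(-3\gamma)<1/(4N)$. If one equals $3\gamma$ and the others tend to $-\infty$, the measure is $\phi(1)$. Hence $\sigma(3\gamma)>1/2$.

Let $b=\lfloor\log_2N\rfloor$. Choose $\theta_j\in[-3\gamma,3\gamma]$ with $\sigma(\theta_j)=2^{-j}$ for $1\le j\le b+2$. For some $j\le b+1$,

$$0<\theta_j-\theta_{j+1}\le\frac{6\gamma}{b+1}\le\frac{6\gamma}{\log_2n}.$$

Give $2^{j-1}\le N$ irrelevant documents the common score $\theta$, and give the others a sufficiently low fixed score. As $\theta$ moves from $\theta_{j+1}$ to $\theta_j$, the quantity $2^{j-1}\sigma(\theta)$ moves from $1/4$ to $1/2$. So $F$ changes by more than $0.09$.

As a function of $\theta$, $F$ is bounded by 1 and has a derivative of size at least $c\gamma^{-1}\ln n$ somewhere. Eq. (12) completes the proof. □

### A.6 Proof of Theorem 6

Let $p=n/2$, $\nu=\lfloor p/(10\ln(2p))\rfloor$ and $\beta=10\gamma/\sqrt\nu$. Let $X_1,\dots,X_\nu$ be uniform on the $2p$ signed rows of a Hadamard matrix of order $p$. Let $Y_1,\dots,Y_\nu$ be uniform on $\{-1,1\}^p$. Take all these vectors independent. Each has mean zero and identity covariance. Put $X=\beta\sum_tX_t$ and $Y=\beta\sum_tY_t$.

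Let $\mathcal S$ be the family of sets of size at least $p/3$ that equal $\{i:X(i)>2\gamma\}$ for some outcome of $X$. Then $|\mathcal S|\le(2p)^\nu\le e^{p/10}$. Define

$$M=\max_{S\in\mathcal S}\prod_{i\in S}I_{ii}.$$

This measure has the stated monotonicity.

For $z\in\mathbb R^p$, let $s(z)$ give the $i$-th irrelevant document score $-i\Gamma$ and the $i$-th relevant document score $-i\Gamma+z(i)$, where $\Gamma=2\beta\nu+3\gamma$. When $\|z\|_\infty\le\beta\nu$, distinct pairs are at least $3\gamma$ apart. Thus, throughout $\Pi_\gamma(s(z))$, we have $I_{ii}=1$ if $z(i)>2\gamma$ and $I_{ii}=0$ if $z(i)<-2\gamma$.

A standard normal variable exceeds $0.2$ with probability greater than $0.42$. By the central limit theorem, for large $p$ each of the events $X(i)>2\gamma$ and $Y(i)<-2\gamma$ has probability at least $0.4$.

The coordinates of $X$ are pairwise independent, because uncorrelated symmetric signs are independent. By Chebyshev's inequality, $\{i:X(i)>2\gamma\}\in\mathcal S$ with probability $1-O(1/p)$.

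The coordinates of $Y$ are independent. So the probability that $Y(i)\ge-2\gamma$ on all of some $S\in\mathcal S$ is at most $e^{p/10}\,0.6^{p/3}=o(1)$.

Since $F$ takes values in $[-1/4,5/4]$, these two estimates give

$$\mathbb E\,F(s(X))-\mathbb E\,F(s(Y))\ge\tfrac12-o(1).$$

Now replace $X_t$ by $Y_t$ one index at a time, expanding to second order. The first two moments agree, so the same difference is at most

$$\nu\beta^3\Lambda_3(F)/3=\frac{1000\,\gamma^3\Lambda_3(F)}{3\sqrt\nu}.$$

The theorem follows. □

### A.7 Proof of Corollary 7

With the chosen tie rule, $I_{ij}=\mathbf 1\{a_i>b_j\}$ in each layer. For a list in $\Pi_\gamma(s-3\gamma r)$, $I_{ij}=1$ forces $a_i-b_j>\gamma$. Hence $\widehat M(s-3\gamma r)\le M(s)$.

For all sufficiently large $\theta$, every list in $\Pi_\gamma(\theta s-3\gamma r)$ has $I_{ij}=\mathbf 1\{a_i>b_j\}$. Hence $\widehat M(\theta s-3\gamma r)=M(s)$.

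The function $M_m$ takes finitely many values, so it has a maximizer. The surrogate objective never exceeds $M_m$, and it reaches $\max M_m$ at a large multiple of that maximizer. Every maximizer $\hat f$ of the surrogate objective therefore maximizes $M_m$. For any $f\in\mathscr F$, it follows that

$$M(f)-M(\hat f)\le\big(M(f)-M_m(f)\big)+\big(M_m(\hat f)-M(\hat f)\big).\qquad\square$$

## B Gradient Derivation

Differentiating Eq. (5) gives $\partial\tau_\lambda(u;v)/\partial v_x=\omega_x(\lambda,u;v)$. This is the weight in Eq. (9), evaluated at $z_x=(v_x-\tau)/h$.

Let $D_{ij}$ be the argument of $\sigma_1$ in $\hat I_{ij}$, and let $t=i+j-1$. For a relevant document $x$ and an irrelevant document $y$,

$$\frac{\partial\widehat M_\xi}{\partial s_x}=\frac1h\sum_{i,j}w_{ij}\,\sigma_1'(D_{ij})\,\omega_x(\lambda_t,i-\xi;s_+),$$

$$\frac{\partial\widehat M_\xi}{\partial s_y}=-\frac1h\sum_{i,j}w_{ij}\,\sigma_1'(D_{ij})\,\omega_y(\lambda_t,j-\xi;s_-).$$

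The terms can be grouped by $(i,\lambda_t)$ in the first sum and by $(j,\lambda_t)$ in the second. Once the equations (5) are solved, the whole gradient then takes $O(n^2\log n)$ operations per layer. The chain rule gives the gradient in the parameters of the ranking function.
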